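# Limits of cost-independent linear formulations for the Tree of Hubs Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much the LP bound of the Tree of Hubs Location Problem can be improved with valid inequalities or additional variables. We consider all linear formulations whose constraints do not depend on the transportation costs; they may depend arbitrarily on the flows. Let there be $p$ hubs, $n\ge 2p$ nodes and a positive discount factor. For every $s\ge\log n$ we construct flows for which every such formulation with at most $2^s$ inequalities has gap $\Omega(\log(p/(s\log^2p)))$, even for Euclidean costs in the plane. The formulation of Contreras, Fernández and Marín has gap $O(\log p)$ for metric costs without any cuts. Hence, for $n=2p$ and fixed $0<\gamma<1$, no such formulation with $2^{n^{1-\gamma}}$ inequalities improves on its worst-case gap by more than a constant factor, and a bounded gap requires $2^{\Omega(n/\log^2 n)}$ inequalities. No complexity assumption is used.

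*Keywords:* Hub location; Spanning trees; Valid inequalities; Extended formulations

## 1. Introduction

Carriers and network operators usually gather the traffic of many terminals at a few hubs, so that it can be moved in bulk at a discount. When links between hubs are expensive to build, a tree is the natural shape for the backbone. The Tree of Hubs Location Problem (THLP) of Contreras et al. (2010) models this situation. It asks for $p$ hubs, a tree on them and a single allocation of the other nodes, at minimum routing cost.

Exact methods for the THLP rely on linear programming bounds. Contreras et al. (2010) gave a flow-based formulation and reinforced it with an exponential family of inequalities, which extend the mixed-cut inequalities of Ortega and Wolsey (2003). They pointed to a deeper polyhedral study as the way to better bounds. A path-based formulation was studied by Contreras et al. (2009), and a Benders decomposition by Martins de Sá et al. (2013). Blanco and Marín (2019) carried the inequalities over to a model with upgraded hubs. These works assess their bounds computationally. We know of no published result that limits what further reinforcement can achieve.

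Limits of this kind have been proved for other problems by means of the nonnegative rank of a matrix (Yannakakis, 1991; Braun et al., 2015). Rothvoss (2017) and Braun and Pokutta (2015) treated matchings. Kothari et al. (2017) showed that several constraint satisfaction problems need $2^{n^{\Omega(1)}}$ inequalities to beat a constant factor. Göös et al. (2018) obtained the bound $2^{\Omega(n/\log n)}$ for exact formulations of stable sets. See arXiv:2612.35578 for recent exponential bounds for linear and semidefinite formulations.

In this paper we prove such a limit for the THLP. Let $n\ge2p$ and $s\ge\log n$. We construct flows for which, with any positive discount factor, every cost-independent linear formulation with at most $2^s$ inequalities underestimates the optimum of some planar Euclidean instance by a factor
$$\Omega\Big(\log\frac{p}{s\log^2p}\Big).$$
The result is close to best possible in two respects. First, a routine combination of known theorems shows that the unreinforced formulation of Contreras et al. (2010) is within $O(\log p)$ of the optimum for metric costs. This matches our bound whenever $s\le p^{1-\gamma}$ for a fixed $\gamma>0$. Second, for $n=2p$ a bounded gap requires $2^{\Omega(n/\log^2n)}$ inequalities, while listing all feasible solutions takes only $2^{O(n\log n)}$.

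Our instances have three families of parallel lines of traffic, with a small cluster of nodes at each crossing. Keeping the three lines apart at a crossing amounts to solving an infeasible colouring problem. The lines are thus forced to touch, and any tree must then make long detours, as in the grid bound of Alon et al. (1995). A small formulation cannot detect this. To prove it we adapt the argument of Göös et al. (2018), with a complete proof because we need a quantitative variant of their theorem.

Section 2 fixes the notation. Section 3 defines the formulations under study and bounds the gap of the original one. The colouring problems are built in Section 4. Section 5 turns them into planar instances and proves the main theorem. Section 6 contains some closing remarks.

## 2. Description of the problem

Let $N=\{1,\dots,n\}$. The data are flows $W_{ij}\ge0$, unit costs $c_{ij}$, a discount factor $0<\alpha\le1$ and an integer $3\le p<n$. As in Contreras et al. (2010), flows $W_{ii}$ are allowed, and we write $O_i=\sum_jW_{ij}$ and $D_i=\sum_jW_{ji}$. We only consider matrices $c$ that define a metric on $N$. We call $c$ *planar* if it consists of the Euclidean distances between $n$ distinct points of the plane.

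A feasible solution $\sigma$ consists of a set $H$ of $p$ hubs, a tree $T$ on $H$, and an allocation $h:N\to H$ with $h(k)=k$ for $k\in H$. Its cost is
$$\operatorname{cost}(c,\sigma)=\sum_i(O_i+D_i)\,c_{i\,h(i)}+\alpha\sum_{i,j}W_{ij}\operatorname{dist}_T(h(i),h(j)),$$
where the edges of $T$ have lengths $c$. The minimum cost is $\operatorname{OPT}(c)$.

Adding the allocation links $\{i,h(i)\}$, $i\notin H$, to $T$ gives the *large tree*. If $\operatorname{dist}_\sigma$ denotes its distances, then $\alpha\le1$ implies
$$\operatorname{cost}(c,\sigma)\ge\alpha\sum_{i,j}W_{ij}\operatorname{dist}_\sigma(i,j).\tag{1}$$

The *nonnegative rank* $\operatorname{rk}_+M$ of a nonnegative matrix $M$ is the least number of nonnegative rank-one matrices with sum $M$. We write $M-\varepsilon$ for the result of subtracting $\varepsilon$ from every entry, $\oplus$ for symmetric difference, and $\log$ for the logarithm in base 2.

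## 3. Linear formulations

We use the model of Chan et al. (2016). Fix $n,p,\alpha$ and $W$. A *linear formulation of size $R$* consists of:

- a polyhedron $\mathcal P$ defined by $R$ inequalities, with any number of variables and equations;
- a point $\xi_\sigma\in\mathcal P$ for each feasible solution $\sigma$;
- for each planar $c$, an affine function $\phi_c$ with $\phi_c(\xi_\sigma)=\operatorname{cost}(c,\sigma)$ for all $\sigma$.

Its bound is $\operatorname{LP}(c)=\inf_{\mathcal P}\phi_c$. Its *gap* is the least $\rho\ge1$ such that $\operatorname{OPT}(c)\le\rho\operatorname{LP}(c)$ for all planar $c$, or $\infty$ if there is none.

The polyhedron may depend on $n,p,\alpha,W$ in any way, and need not be efficiently computable. It may not depend on $c$. A cutting plane method does select its cuts according to $c$, but its bound never exceeds that of the whole family from which they are drawn.

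### 3.1. The flow-based formulation and its valid inequalities

Formulation THP of Contreras et al. (2010) has allocation variables $z_{ik}$, link variables $y_{km}=y_{mk}$, and variables $x_{ikm}$ for the flow with origin $i$ on the hub arc $(k,m)$. Its linear relaxation is
$$\begin{aligned}
\min\ &\sum_{i,k}(O_i+D_i)c_{ik}z_{ik}+\alpha\sum_{i}\sum_{k\ne m}c_{km}x_{ikm}\\
\text{s.t. }&\sum_kz_{ik}=1\quad\forall i,\qquad\sum_kz_{kk}=p,\qquad\sum_{k<m}y_{km}=p-1,\\
&z_{km}+y_{km}\le z_{mm},\qquad x_{ikm}+x_{imk}\le O_iy_{km}\qquad\forall i,\ k\ne m,\\
&\sum_{m\ne k}(x_{imk}-x_{ikm})=\sum_jW_{ij}z_{jk}-O_iz_{ik}\qquad\forall i\ne k,\\
&x,y,z\ge0.
\end{aligned}$$
Apart from $O(n^3)$ simpler constraints, those authors add the inequalities
$$\sum_{k\notin F\cup\{m\}}x_{ikm}+\Big(\sum_{j\in J}W_{ij}\Big)\sum_{k\in F}y_{km}\ge\sum_{j\in J}W_{ij}(z_{jm}-z_{im}),\tag{2}$$
with $F\subseteq N\setminus\{m\}$ and $m\in J\subseteq N$. Although this family is exponential, it counts as small in our model.

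**Proposition 1.** *THP together with all inequalities (2) is implied by a linear formulation of size $O(n^4)$.*

**Proof.** Add variables $f_{ijkm}\ge0$, $k\ne m$, and the constraints
$$f_{ijkm}\le W_{ij}y_{km},\qquad\sum_jf_{ijkm}\le x_{ikm},\qquad\sum_{k\ne m}f_{ijkm}\ge W_{ij}(z_{jm}-z_{im}).$$
A feasible solution satisfies them with $f_{ijkm}=W_{ij}$ if the route from $i$ to $j$ uses the hub arc $(k,m)$, and $f_{ijkm}=0$ otherwise. To obtain (2), sum the third constraint over $j\in J$. Then apply the first one for $k\in F$ and the second one for $k\notin F$. □

**Proposition 2.** *For every metric $c$, the bound of THP satisfies $\operatorname{OPT}(c)\le O(\log p)\operatorname{LP}(c)$.*

**Proof.** Let $(x,y,z)$ be optimal for the relaxation. Put $A_i=\sum_kc_{ik}z_{ik}$, $A=\sum_i(O_i+D_i)A_i$ and $B=\sum_{i,j}W_{ij}c_{ij}$. By the triangle inequality, flow conservation and $c_{ii}=0$,
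$$\begin{aligned}
\sum_{k\ne m}c_{km}x_{ikm}&\ge\sum_{k\ne m}(c_{im}-c_{ik})x_{ikm}=\sum_jW_{ij}\sum_kc_{ik}z_{jk}-O_iA_i\\
&\ge\sum_jW_{ij}(c_{ij}-A_j)-O_iA_i.
\end{aligned}$$
Summing over $i$ gives $\operatorname{LP}(c)\ge A+\alpha(B-A)\ge\alpha B$. Also $\operatorname{LP}(c)\ge A$.

The vector $z$ is feasible for the standard relaxation of the metric $p$-median problem with weights $O_i+D_i$, whose integrality gap is at most $20/3$ (Charikar et al., 2002). So there are $H$ and $h$ with $A':=\sum_i(O_i+D_i)c_{i\,h(i)}\le20A/3$. The triangle inequality gives $\sum_{i,j}W_{ij}c_{h(i)h(j)}\le B+A'$.

Every metric on $p$ points is dominated by a random tree metric, possibly with additional vertices, that stretches each distance by $O(\log p)$ in expectation (Fakcharoenphol et al., 2004). The additional vertices can be removed so that no distance decreases or grows by a factor above 8 (Gupta, 2001). Resetting the edge lengths to $c$ then only shortens paths. Hence some tree on $H$ gives a solution of cost at most $A'+\alpha\,O(\log p)(B+A')$. □

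### 3.2. Size and nonnegative rank

The following observation is standard (Yannakakis, 1991; Braun et al., 2015).

**Proposition 3.** *Suppose that a formulation of size $R$ has $\operatorname{LP}(c)\ge\theta$ for all $c$ in a finite family. Then the matrix $(\operatorname{cost}(c,\sigma)-\theta)_{c,\sigma}$ has nonnegative rank at most $R+1$.*

**Proof.** By LP duality, $\phi_c-\theta$ agrees on $\mathcal P$ with a nonnegative constant plus a nonnegative combination of the slacks of the $R$ inequalities. The coefficients depend only on $c$, and the slacks at $\xi_\sigma$ only on $\sigma$. □

## 4. A family of colouring problems

### 4.1. Counting parity violations

Let $U=\{1,\dots,7\}$, and let $\mathcal L$ be the set of seven lines of the Fano plane on $U$. Each line has three points, and any two lines share exactly one.

We define a multigraph with vertex set $\{0,1\}^d$. Its edge set $E$ is the disjoint union of 21 sets $E_{uv}$, one for each pair $u<v$ in $U$. Each $E_{uv}$ is a de Bruijn graph: every string of $d+1$ bits is an edge joining its first $d$ bits to its last $d$ bits. The multigraph is connected, and each vertex meets at most 84 edges.

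For $Z\subseteq E$, let $\partial Z$ be the set of vertices of odd degree in $Z$, with loops counted twice. Put $\operatorname{viol}(Z)=\partial Z\oplus\{0\cdots0\}$. This set has odd size, and by connectivity every odd set arises in this way. For $a,b\in\mathbb Z_4^E$ define
$$Z(a,b)=\{e\in E:a_e+b_e\in\{2,3\}\},\qquad V(a,b)=|\operatorname{viol}(Z(a,b))|\ge1.$$

Göös et al. (2018) bound $\operatorname{rk}_+(V-1)$ for matrices of this type. We need a bound for $V-\varepsilon$ with $\varepsilon$ small. From their work we take the comparison of inputs with one, three and seven violations through the Fano plane. The encoding in $\mathbb Z_4$ is due to Göös and Pitassi (2018), and the use of the chain rule follows Bar-Yossef et al. (2004).

**Proposition 4.** *Let $d\ge13$, $0<\varepsilon<1$ and $K=\lfloor2^d/(42d^2)\rfloor$. Then $\ln\operatorname{rk}_+(V-\varepsilon)\ge\varepsilon^2K/2000$.*

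**Proof.** Note that $K\ge1$. Let $V(a,b)-\varepsilon=\sum_{r=1}^Rf_r(a)g_r(b)$ with $f_r,g_r\ge0$.

*Step 1: paths.* Let $t=(t_1,\dots,t_7)$ be a tuple of vertices, and write $t(Y)=\bigoplus_{u\in Y}\{t_u\}$ for $Y\subseteq U$. The $d$ substrings of length $d+1$ of the concatenation $t_ut_v$ form a walk from $t_u$ to $t_v$ in $E_{uv}$. Let $P_{uv}(t)$ be the set of edges that it uses an odd number of times. Then $\partial P_{uv}(t)=t(\{u,v\})$.

Put $Q(t)=\bigcup_{u<v}P_{uv}(t)$. This set has at most $21d$ edges. For uniform $t$, a given edge belongs to it with probability at most $d/2^{d+1}$.

For $L\in\mathcal L\cup\{U\}$ put
$$E_L=\bigcup_{u,v\notin L}E_{uv},\qquad P_L(t)=Q(t)\cap E_L.$$
Thus $P_U(t)=\emptyset$. For a line $L$, the pairs outside $L$ form a complete graph on four points. For two different lines these complete graphs share one edge, so the six points of their union have degree 3 or 5. Therefore
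$$\partial\big(P_L(t)\cup P_{L'}(t)\big)=t\big(U\setminus(L\cap L')\big)\qquad\forall L,L'\in\mathcal L\cup\{U\}.\tag{3}$$

*Step 2: random inputs.* Choose tuples $t^1,\dots,t^K$ and an index $J\in\{1,\dots,K\}$, uniformly and independently. Write
$$\mathbf t=(t^1,\dots,t^K,J),\quad t=t^J,\quad Q=Q(t),\quad P_L=P_L(t),\quad S=\bigcup_{j<J}Q(t^j).$$
Let $\mathcal G$ be the event that the entries of $t$ are distinct and $Q\cap S=\emptyset$. It fails with probability at most $21/2^d+21Kd^2/2^{d+1}\le1/2$.

Next choose $Z$ uniformly subject to $\operatorname{viol}(Z)=t(U)$, and $(a,b)$ uniformly subject to $Z(a,b)=Z$. Given $(\mathbf t,Z)$, the pairs $(a_e,b_e)$ are independent, and each is uniform on eight values.

Let $\tau_e=1$ if $a_e+b_e$ is odd, and $\tau_e=-1$ otherwise. Adding $\tau_e$ to $a_e$, to $b_e$, or to both, reverses the membership of $e$ in $Z(a,b)$. Each of these three operations is a bijection between the two sets of eight values.

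Obtain $a^L$ from $a$, and $b^L$ from $b$, by adding $\tau_e$ on the edges of $P_L$. In particular $a^U=a$ and $b^U=b$. Then $Z(a^L,b^{L'})=Z\oplus(P_L\cup P_{L'})$, and (3) gives
$$V(a^L,b^{L'})=|L\cap L'|\quad\text{on }\mathcal G.\tag{4}$$

*Step 3: a quadratic identity.* Let $\omega$ consist of $\mathbf t$, $Z$, the entries of $a$ on $S\cup Q$, and the entries of $b$ on $(E\setminus S)\cup Q$. The hidden entries of $a$ and of $b$ lie on disjoint sets of edges, so $a$ and $b$ are independent given $\omega$. Moreover, $\omega$ determines $\tau_e$ for $e\in Q$. Put
$$F_r^L=\mathbb E[f_r(a^L)\mid\omega],\qquad G_r^L=\mathbb E[g_r(b^L)\mid\omega].$$
On $\mathcal G$, equation (4) gives $\sum_rF_r^LG_r^{L'}=|L\cap L'|-\varepsilon$. Hence
$$\sum_r\Big(\sum_{L\in\mathcal L}F_r^L-3F_r^U\Big)\Big(\sum_{L\in\mathcal L}G_r^L-3G_r^U\Big)=(63-49\varepsilon)-6(21-7\varepsilon)+9(7-\varepsilon)=-16\varepsilon.$$

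Nonnegative numbers satisfy $(X-X_0)(Y-Y_0)\ge-|XY_0-X_0Y|$. Indeed, if the product is negative we may assume $X>X_0$ and $Y<Y_0$, and then
$$(X-X_0)(Y_0-Y)\le(X-X_0)Y_0\le XY_0-X_0Y.$$
Applying this for each $r$, we obtain
$$16\varepsilon\le3\sum_{L\in\mathcal L}\sum_r\big|F_r^LG_r^U-F_r^UG_r^L\big|\quad\text{on }\mathcal G.\tag{5}$$

*Step 4: an information bound.* Fix a line $L$. Write $a'=a^L$, $b'=b^L$, $P=P_L$ and $Z'=Z\oplus P$. Let $P^j=P_L(t^j)\setminus\bigcup_{i<j}P_L(t^i)$. These sets are disjoint, and $P^J=P$ on $\mathcal G$.

Let $\pi(a,b)$ be the probability vector with entries $f_r(a)g_r(b)/(V(a,b)-\varepsilon)$. Draw an index $\mathbf r$ from $\pi(a',b')$, and define
$$\begin{aligned}
\omega_1&=\big(\mathbf t,\ Z',\ b',\ a'\text{ on }(E\setminus E_L)\cup P^1\cup\dots\cup P^{J-1}\big),\\
\omega_2&=\big(\mathbf t,\ Z',\ a',\ b'\text{ on }E\setminus(P^1\cup\dots\cup P^J)\big).
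\end{aligned}$$
We claim that the conditional mutual informations, in natural units, satisfy
$$I(\mathbf r;a'_{P^J}\mid\omega_1)\le\frac{\ln R}K,\qquad I(\mathbf r;b'_{P^J}\mid\omega_2)\le\frac{\ln R}K.\tag{6}$$

Given $\mathbf t$, the set $Z'$ is uniform subject to $\operatorname{viol}(Z')=t(L)$, and $(a',b')$ is uniform subject to $Z(a',b')=Z'$. So the law of $(Z',a',b',\mathbf r)$ given $\mathbf t$ depends only on $(t_u)_{u\in L}$. The sets $P^1,\dots,P^K$ depend only on coordinates outside $L$.

Condition on these sets and on $(t_u)_{u\in L}$. Then $J$ is still uniform, and it is independent of $(Z',a',b',\mathbf r)$. By the chain rule, the first information in (6), summed over $J=1,\dots,K$, is at most the entropy of $\mathbf r$, which is at most $\ln R$. The same holds for the second, revealing the sets in the order $P^K,\dots,P^1$. Averaging proves (6).

*Step 5: conclusion.* Work on $\mathcal G$ and condition on $\omega_1$. For each $e\in P$, exactly two values of $a'_e$ are compatible with $b'$ and $Z'$. The vector $a'_P$ is uniform on these $2^{|P|}$ possibilities and independent of the other hidden entries of $a'$. The vector $a$ agrees with $a'$ outside $P$, and takes the other compatible value on every edge of $P$. In particular, $a_P$ is uniform as well.

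Let $\mu(\xi)$ be the law of $\mathbf r$ given $\omega_1$ and $a'_P=\xi$. Then
$$\mathbb E[\pi(a,b')-\pi(a',b')\mid\omega_1,a'_P]=\mu(a_P)-\mu(a'_P).$$
Both $\mu(a_P)$ and $\mu(a'_P)$ have the same mean $\ell_1$ distance from the law of $\mathbf r$ given $\omega_1$. Pinsker's inequality, concavity of the square root and (6) give
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\mu(a_P)-\mu(a'_P)\|_1\big]\le2\sqrt{2\ln R/K}.$$

On $\mathcal G$, the pair $(\omega_1,a'_P)$ determines $\omega$. This holds because $S\cup Q\subseteq(E\setminus E_L)\cup P^1\cup\dots\cup P^J$, and $(a'_e,b'_e)$ determines $(a_e,b_e)$ for $e\in P$. By convexity of the norm,
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\big\|\mathbb E[\pi(a,b')-\pi(a',b')\mid\omega]\big\|_1\Big]\le2\sqrt{2\ln R/K}.$$
On $\mathcal G$, the pair $(\omega_2,b'_P)$ also determines $\omega$, since $P^1,\dots,P^{J-1}\subseteq S$. The same argument therefore gives this bound with $\pi(a',b)$ in place of $\pi(a,b')$.

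By (4), on $\mathcal G$ the vector $(F_r^LG_r^U-F_r^UG_r^L)_r$ equals $(3-\varepsilon)\,\mathbb E[\pi(a',b)-\pi(a,b')\mid\omega]$. Multiplying (5) by $\mathbf 1_{\mathcal G}$ and taking expectations yields
$$8\varepsilon\le3\cdot7\cdot12\sqrt{2\ln R/K},$$
which implies the result. □

### 4.2. Rainbow triples

Consider a set of variables that includes three constants $\mathbf 0,\mathbf 1,\mathbf 2$. A *colouring* gives each variable a colour in $\{0,1,2\}$, and each constant its own value. A triple of variables is *rainbow* if it receives three different colours. The next result uses the indicator encoding of Göös and Pitassi (2018) and the classical reduction of clauses to not-all-equal constraints.

**Proposition 5.** *There is an absolute constant $C_1$ such that, for every $d$, there are a list of $\nu\le C_12^d$ triples, sublists $\mathcal A(a)$ and colourings $\chi_b$ $(a,b\in\mathbb Z_4^E)$ with these properties:*

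*(i) every colouring makes some triple of $\mathcal A(a)$ rainbow;*

*(ii) $\chi_b$ makes exactly $V(a,b)$ triples of $\mathcal A(a)$ rainbow;*

*(iii) the first triple is $(\mathbf 0,\mathbf 1,\mathbf 2)$, and it belongs to no $\mathcal A(a)$.*

**Proof.** Encode each $b_e$ by two bits. For each vertex $v$ and each assignment $\eta$ of values in $\mathbb Z_4$ to the edges at $v$, introduce a bit $\beta_{v\eta}$. Require it to equal 1 exactly when $b$ agrees with $\eta$. As degrees are bounded, these requirements can be written as $O(2^d)$ clauses of three literals, using auxiliary bits.

We express the clauses by requiring certain *permanent* triples not to be rainbow. A bit is represented by a variable $u$, which the triple $(u,\mathbf 0,\mathbf 1)$ confines to $\{0,1\}$.

Suppose that $u$ is confined to $\{i,j\}$, that $k$ is the third colour, and that $w$ is a new variable. The triples
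$$(w,\mathbf i,\mathbf k),\qquad(u,w,\mathbf j),\qquad(u,w,\mathbf k)$$
allow exactly the values $(u,w)=(i,i)$ and $(j,k)$. Repeating this step, we copy each bit in all six encodings of (false, true):
$$(0,1),\ (0,2),\ (1,2),\ (1,0),\ (2,0),\ (2,1).$$
This also provides all encodings of its negation.

Three literals encoded by $(0,1)$, $(1,2)$ and $(2,0)$ form a rainbow triple exactly when they are all equal. So we can impose that three literals are not all equal. A clause $l_1\vee l_2\vee l_3$ holds exactly when, for some value of a new bit $w$, neither $(l_1,l_2,w)$ nor $(\neg w,l_3,\text{false})$ is all equal. The last entry is represented by the constant $\mathbf 2$.

Thus every $b$ extends to a colouring $\chi_b$ with no rainbow permanent triple. Conversely, every such colouring encodes some $b$, with the correct bits $\beta_{v\eta}$.

Finally, add the triples $(\beta_{v\eta},\mathbf 0,\mathbf 2)$, which are rainbow exactly when $\beta_{v\eta}=1$. Let $\mathcal A(a)$ consist of the permanent triples and of those $(\beta_{v\eta},\mathbf 0,\mathbf 2)$ for which $v\in\operatorname{viol}(Z(a,b))$ when $b$ agrees with $\eta$. Then (ii) holds, and (i) follows from $V\ge1$. Placing $(\mathbf 0,\mathbf 1,\mathbf 2)$ at the head of the list gives (iii). □

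## 5. Planar instances

### 5.1. Nodes, flows and costs

Fix $d$ and the list of Proposition 5. Let $q\ge4$ be a power of two and $\lambda=\log q$. Assume that $p\ge3\nu q^2$ and $n\ge2p$.

At each point $g$ of the grid $\Gamma=\{1,\dots,q\}^2$ we place a *junction*, which has one *site* for each of the $\nu$ triples. A site consists of three nodes called *anchors* and three nodes called *ports*, one port for each entry of its triple. The ports of the first site are the *terminals* $v_0(g),v_1(g),v_2(g)$.

We add further anchors until there are exactly $p$, and then *idle* nodes until there are $n$ nodes. All of these join the first site of junction $(1,1)$.

We distinguish two kinds of pairs of nodes, each oriented arbitrarily:

- *Local pairs.* Within each junction, the ports of each variable, constants included, are put in a sequence. Consecutive ports form a pair.
- *Line pairs.* Let $e_0=(1,0)$, $e_1=(0,1)$ and $e_2=(1,1)$. The terminals $v_i(g)$ and $v_i(g+e_i)$ form a pair whenever $g,g+e_i\in\Gamma$.

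For $i\ne j$, let $W_{ij}=1+n^{-4}$ if $(i,j)$ is one of these pairs, and $W_{ij}=n^{-4}$ otherwise. Choose $W_{ii}$ so that $O_i+D_i$ equals $n^8$ for anchors and $n^3$ for all other nodes. Each node belongs to at most four pairs, so all flows are positive. The matrix $W$ depends on neither $a$ nor $\alpha$.

For $a\in\mathbb Z_4^E$ we now define planar costs $c^a$. Put $\delta=\alpha\lambda/n^3$. The nodes of the $k$th site of junction $g$ have *nominal position* $g+(2k\delta,0)$, with one exception. If the $k$th triple belongs to $\mathcal A(a)$, the third anchor has nominal position $g+((2k+1)\delta,0)$. Node $i\in N$ is placed at its nominal position plus $(0,i\alpha/n^5)$.

The following properties are immediate.

- (P1) Every node is within distance $1/n$ of the grid point of its junction.
- (P2) Any two nodes are at distance at least $\alpha/n^5$, and at least $\delta$ if their nominal positions differ.
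- (P3) The distance between two nodes exceeds that between their nominal positions by at most $\alpha/n^4$.

### 5.2. A lower bound on the optimum

The next proof counts long detours at every scale, as Alon et al. (1995) do for the full grid. Detours are detected by a topological argument in the spirit of Rabinovich and Raz (1998), also used in the plane by de Berg et al. (2026).

**Proposition 6.** *There are absolute constants $C_2$ and $q_0$ such that $\operatorname{OPT}(c^a)\ge\alpha q^2\lambda/C_2$ for all $q\ge q_0$ and all $a$.*

**Proof.** Let $\sigma$ be feasible. By (P2), an anchor that is not a hub contributes at least $\alpha n^3\ge\alpha q^2\lambda$. We may thus assume that the hubs are exactly the $p$ anchors.

Call a junction *regular* if each of its ports is allocated to an anchor with the same nominal position. Any other junction contributes at least $n^3\delta=\alpha\lambda$. So we may assume that at least $q^2/2$ junctions are regular.

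In a regular junction $g$, consider the graph formed by its local pairs and the allocation links of its ports. We claim that this graph connects two terminals. Otherwise, give colour $i$ to the component of $v_i(g)$, and colour 0 to all remaining components. The ports of each variable receive a common colour, which defines a colouring. For a triple of $\mathcal A(a)$, the three ports are allocated to at most two anchors, so the triple is not rainbow. This contradicts Proposition 5(i).

Hence there are $i\ne j$ and a set $\Gamma'$ of at least $q^2/6$ junctions in which $v_i(g)$ and $v_j(g)$ are connected in this way. Use coordinates in the basis $e_i,e_j$ of $\mathbb Z^2$. In these coordinates $\Gamma$ lies in a box of $2q\times2q$ lattice points, in which $\Gamma'$ has density at least $1/24$. Put $\beta=24^{-4}$ and $\kappa=\beta/12$.

Let $\ell$ be a power of two with $1/\kappa\le\ell\le q$, and divide the box into blocks of $\ell\times\ell$ points. A *frame* is a quadruple $(u,u',w,w')$ such that all points of $\{u,u'\}\times\{w,w'\}$ lie in $\Gamma'$ and in one block. It is *wide* if $|u-u'|\ge\kappa\ell$ and $|w-w'|\ge\kappa\ell$.

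By two applications of the Cauchy–Schwarz inequality, a block in which $\Gamma'$ has density $\zeta$ contains at least $\zeta^4\ell^4$ frames. By convexity, the average over the blocks is at least $\beta\ell^4$. At most $2(2\kappa\ell+1)\ell^3\le\beta\ell^4/2$ frames per block are not wide. There are therefore at least $2\beta q^2\ell^2$ wide frames.

A wide frame defines a parallelogram whose boundary lattice points lie in $\Gamma$. Its centre $o$ is at Euclidean distance at least $\kappa\ell/(2\sqrt2)$ from its boundary. Follow the line pairs along its sides, and the connecting paths inside its four corner junctions. This gives a cyclic sequence of nodes. By (P1), the closed polygon through them has winding number $\pm1$ around $o$, and each of them is at distance at least $\kappa\ell/4$ from $o$.

Suppose that any two consecutive nodes had $\operatorname{dist}_\sigma<\kappa\ell/4$. Draw the large tree with straight edges. Each segment of the polygon and the tree path between its ends would lie in a common open disc that misses $o$. Replacing the segments by these paths would preserve the winding number. But a closed walk in a tree traverses each edge equally often in both directions, so its winding number is zero.

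Thus two consecutive nodes have $\operatorname{dist}_\sigma\ge\kappa\ell/4$. They form a local pair or a line pair, because the allocation links used have length at most $2/n<1/4$.

A line pair occurs in at most $2\ell^3$ wide frames, since it fixes the block and one of two coordinates. A local pair fixes a corner, so it occurs in at most $4\ell^2\le2\ell^3$. It follows that at least $\beta q^2/\ell$ pairs have $\operatorname{dist}_\sigma\ge\kappa\ell/4$.

For a fixed pair, the thresholds $\kappa\ell/4$ that it reaches add up to at most twice its tree distance. For $q\ge\kappa^{-2}$ there are at least $\lambda/2$ admissible values of $\ell$. By (1),
$$\operatorname{cost}(c^a,\sigma)\ge\frac\alpha2\sum_\ell\frac{\kappa\ell}4\cdot\frac{\beta q^2}\ell\ge\frac{\beta\kappa}{16}\,\alpha q^2\lambda.\qquad\square$$

### 5.3. The size needed for a good bound

**Proposition 7.** *If a formulation of size $R$ for the flows $W$ satisfies $\operatorname{LP}(c^a)\ge8\alpha q^2$ for all $a$, then*
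$$\operatorname{rk}_+(V-1/\lambda)\le R+2n^2+2.$$

**Proof.** For each $b$ we define a solution $\sigma_b$ that does not depend on $a$. Its hubs are the anchors. Colour each port as $\chi_b$ colours its variable. In each site, allocate the ports with the $k$th smallest colour present to the $k$th anchor, and give this colour to that anchor. The third anchor then serves one port if the triple is rainbow, and none otherwise. Unused anchors receive colour 0.

The three anchors serving the terminals of a junction are its *main hubs*, one of each colour. Idle nodes are allocated to a main hub of their site. Link every other anchor to the main hub of its colour in its junction. Link the main hubs of colour $i$ at $g$ and $g+e_i$ whenever both exist. These links form a forest, which we complete to a tree in a way that does not depend on $a$.

We can write
$$\operatorname{cost}(c^a,\sigma_b)=\sum_{i,k}c^a_{ik}A_b(i,k)+\sum_{k,m}c^a_{km}X_b(k,m).$$
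Here $A_b(i,k)$ is $n^3$ if the non-hub $i$ is allocated to $k$, and zero otherwise. The value $X_b(k,m)$ is $\alpha$ times the total flow on the hub arc $(k,m)$.

In the first sum, replace $c^a_{ik}$ by the distance between the nominal positions plus $\alpha/n^4$. In the second, replace $c^a_{km}$ by the distance between the grid points plus $2/n$. Call the result $M(a,b)$. By (P1) and (P3) no coefficient decreases. Hence $M(a,b)-\operatorname{cost}(c^a,\sigma_b)$ is a nonnegative matrix of nonnegative rank at most $2n^2$.

By Proposition 5(ii), exactly $V(a,b)$ ports in each junction are allocated at nominal distance $\delta$. All other allocations have nominal distance zero. So the first sum of $M(a,b)$ equals
$$\alpha\lambda q^2V(a,b)+\alpha(n-p)/n.$$

The second sum depends only on $b$. Before multiplication by $\alpha$, its contributions are as follows.

- There are at most $3q^2$ line pairs. The unit flow of each uses one link, with coefficient at most 2.
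- There are fewer than $n$ local pairs. The unit flow of each uses at most two links, with coefficient $2/n$.
- The flows $n^{-4}$ contribute at most $n^2\cdot n^{-4}\cdot n\cdot2q\le1$.

Therefore $M(a,b)=\alpha\lambda q^2V(a,b)+B(b)$, where $B(b)\le\alpha(6q^2+6)\le7\alpha q^2$. We conclude that
$$\alpha\lambda q^2\Big(V(a,b)-\frac1\lambda\Big)=\big[\operatorname{cost}(c^a,\sigma_b)-8\alpha q^2\big]+\big[M(a,b)-\operatorname{cost}(c^a,\sigma_b)\big]+\big[7\alpha q^2-B(b)\big].$$
The first bracket has nonnegative rank at most $R+1$ by Proposition 3. The other two have nonnegative rank at most $2n^2$ and 1. □

### 5.4. Overall lower bound

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $p\ge3$, $n\ge2p$ and $s\ge\log n$. There is a positive flow matrix $W$ such that, for every $0<\alpha\le1$, every cost-independent linear formulation of size at most $2^s$ has gap at least*
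$$\frac1C\log\frac p{s\log^2p}$$
*on planar costs.*

**Proof.** Put $\Lambda=p/(s\log^2p)$. Gaps are at least 1, so by enlarging $C$ we may assume that $\Lambda$ exceeds any given absolute constant.

Let $q$ be the largest power of two with $q^4\le\Lambda$, and let $d$ be the largest integer with $3C_12^dq^2\le p$. Since $p/q^2\ge\sqrt p$, for large $\Lambda$ we have $q\ge\max\{4,q_0\}$ and $13\le d\le\log p$. Also $2^d>p/(6C_1q^2)$. Take $W$ from Section 5.1.

By Proposition 4 with $\varepsilon=1/\lambda$, there is an absolute constant $C_3$ such that
$$\log\operatorname{rk}_+(V-1/\lambda)\ge\frac p{C_3q^2\lambda^2\log^2p}=\frac{s\Lambda}{C_3q^2\lambda^2}\ge\frac{sq^2}{C_3\lambda^2}>3s$$
when $\Lambda$ is large. On the other hand, $2^s+2n^2+2\le2^{3s}$, because $2^s\ge n\ge6$.

By Proposition 7, any formulation of size at most $2^s$ thus has $\operatorname{LP}(c^a)<8\alpha q^2$ for some $a$. By Proposition 6, its gap is at least $\lambda/(8C_2)$. Finally, $\lambda\ge\frac14\log\Lambda-1$. □

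**Corollary 1.** *Fix $0<\gamma<1$. Let $0<\alpha\le1$, and let $p\to\infty$ with $n\ge2p$ bounded by a polynomial in $p$.*

*(i) The gap of THP on planar costs, in the worst case over the flows, is $\Theta(\log p)$. This remains true after adding all inequalities (2), all valid inequalities in $(x,y,z)$ with at most $p^{1-\gamma}$ nonzero coefficients, and level $\lfloor p^{1-\gamma}\rfloor$ of the hierarchy of Sherali and Adams (1994) for THP.*

*(ii) For every constant $\rho$ there are flows for which a cost-independent linear formulation with gap at most $\rho$ has size $2^{\Omega(p/\log^2p)}$. For all flows there is one with gap 1 and size $2^{O(n\log n)}$.*

**Proof.** The upper bound in (i) is Proposition 2. For the lower bound, put $r=\lfloor p^{1-\gamma}\rfloor$ and take $W$ from the proof of Theorem 1 with $s=p^{1-\gamma/2}$.

On feasible solutions, every variable of THP is a multiple of $n^{-4}$ between 0 and $n^8$. Any $r$ variables therefore take $n^{O(r)}$ joint values. For each set of $r$ variables, require them to be a convex combination of these joint values. This implies all valid inequalities with at most $r$ nonzero coefficients, and has total size $n^{O(r)}$.

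Level $r$ of the hierarchy also has size $n^{O(r)}$, and Proposition 1 accounts for (2). For large $p$ the total size is at most $2^s$, so Theorem 1 applies.

For (ii), apply Theorem 1 with $s=p/(2^{C(\rho+1)}\log^2p)$. A formulation with gap 1 is given by the simplex with one vertex per feasible solution, and there are at most $2^nn^{n-2}$ of these. □

## 6. Conclusions and further research

We have determined, up to a constant factor, the best worst-case gap on planar costs of cost-independent linear formulations of the THLP with at most $2^{p^{1-\gamma}}$ inequalities. For fixed $0<\gamma<1$, a positive discount factor and polynomially bounded $n\ge2p$, this gap is $\Theta(\log p)$, and the original formulation already attains it. For $n=2p$, a bounded gap requires a size whose exponent is within a polylogarithmic factor of that of complete enumeration.

These results are asymptotic. The constant $C$ is very large, and our instances have tight clusters of nodes and very uneven flows. They are therefore consistent with the good behaviour of inequalities (2) on the AP and CAB data sets. They also do not cover constraints derived from the costs, such as optimality-based variable fixing.

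Two questions are left open. One is whether the logarithmic gap persists for formulations of size $2^{\varepsilon p}$, for some fixed $\varepsilon>0$. The other is whether Theorem 1 extends to semidefinite formulations.

## References

Alon, N., Karp, R.M., Peleg, D., West, D., 1995. A graph-theoretic game and its application to the k-server problem. SIAM Journal on Computing 24, 78–100.

arXiv:2612.35578, 2026. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint.

Bar-Yossef, Z., Jayram, T.S., Kumar, R., Sivakumar, D., 2004. An information statistics approach to data stream and communication complexity. Journal of Computer and System Sciences 68, 702–732.

Blanco, V., Marín, A., 2019. Upgrading nodes in tree-shaped hub location. Computers and Operations Research 102, 75–90.

Braun, G., Fiorini, S., Pokutta, S., Steurer, D., 2015. Approximation limits of linear programs (beyond hierarchies). Mathematics of Operations Research 40, 756–772.

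Braun, G., Pokutta, S., 2015. The matching polytope does not admit fully-polynomial size relaxation schemes. In: Proceedings of SODA 2015.

Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D., 2016. Approximate constraint satisfaction requires large LP relaxations. Journal of the ACM 63 (4).

Charikar, M., Guha, S., Tardos, É., Shmoys, D.B., 2002. A constant-factor approximation algorithm for the k-median problem. Journal of Computer and System Sciences 65, 129–149.

Contreras, I., Fernández, E., Marín, A., 2009. Tight bounds from a path based formulation for the tree of hub location problem. Computers and Operations Research 36, 3117–3127.

Contreras, I., Fernández, E., Marín, A., 2010. The Tree of Hubs Location Problem. European Journal of Operational Research 202, 390–400.

de Berg, S., Conradi, J., Kramer, P., Nusser, A., Wong, S., 2026. A sublinear approximation algorithm for minimum dilation trees in the plane. arXiv:2609.08990.

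Fakcharoenphol, J., Rao, S., Talwar, K., 2004. A tight bound on approximating arbitrary metrics by tree metrics. Journal of Computer and System Sciences 69, 485–497.

Göös, M., Jain, R., Watson, T., 2018. Extension complexity of independent set polytopes. SIAM Journal on Computing 47, 241–269.

Göös, M., Pitassi, T., 2018. Communication lower bounds via critical block sensitivity. SIAM Journal on Computing 47, 1778–1806.

Gupta, A., 2001. Steiner points in tree metrics don't (really) help. In: Proceedings of SODA 2001.

Kothari, P.K., Meka, R., Raghavendra, P., 2017. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In: Proceedings of STOC 2017.

Martins de Sá, E., de Camargo, R.S., de Miranda, G., 2013. An improved Benders decomposition algorithm for the tree of hubs location problem. European Journal of Operational Research 226, 185–202.

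Ortega, F., Wolsey, L., 2003. A branch-and-cut algorithm for the single-commodity uncapacitated fixed-charge network flow problem. Networks 41, 143–158.

Rabinovich, Y., Raz, R., 1998. Lower bounds on the distortion of embedding finite metric spaces in graphs. Discrete and Computational Geometry 19, 79–94.

Rothvoss, T., 2017. The matching polytope has exponential extension complexity. Journal of the ACM 64 (6).

Sherali, H.D., Adams, W.P., 1994. A hierarchy of relaxations and convex hull characterizations for mixed-integer zero-one programming problems. Discrete Applied Mathematics 52, 83–106.

Yannakakis, M., 1991. Expressing combinatorial optimization problems by linear programs. Journal of Computer and System Sciences 43, 441–466.
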